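\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1.2in]{geometry}

\def\B{\mathcal{B}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\P{\mathbb{P}}
\def\1{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Query Complexity of Derivative-Free Optimization: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the lower bounds of Jamieson, Nowak and Recht for minimizing a strongly convex function from noisy comparisons or noisy evaluations. The hard instance is a quadratic plus one sine wave, and the analysis is one application of the Cauchy--Schwarz inequality. No packing set, reduction to hypothesis testing or Kullback--Leibler divergence is needed. The original argument shrinks the domain as the number of queries grows, while this one also works on any fixed convex domain with nonempty interior, including $\R^n$. We also give a brief derivation of the accompanying upper bound.
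\end{abstract}

\section{Introduction}

With $T$ noisy gradients, a smooth strongly convex function of $n$ variables can be minimized to an error of order $1/T$. Jamieson, Nowak and Recht \cite{JNR} proved that Derivative Free Optimization (DFO) cannot keep pace: $T$ noisy function values leave an error of order at least $\sqrt{n/T}$. They proved corresponding bounds for procedures that are only told, unreliably, which of two points is better.

The reason is that a minimizer can be moved a distance of order $\sqrt{\epsilon}$, in any direction, without changing any function value by more than $\epsilon$. We turn this observation directly into a proof. One formula moves the minimizer to any prescribed point of a small ball. The answers of the oracle are then close to those of a reference oracle that ignores the minimizer. A procedure run against the reference can only guess, and a guess in an $n$-dimensional ball is accurate with exponentially small probability. Cauchy--Schwarz carries this failure over to the true oracle. Section~\ref{lower} contains the entire argument.

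\section{Problem formulation and background}

Let $0<\tau\le L$, and let $\B\subset\R^n$ be a convex set containing a Euclidean ball of radius $R>0$, which we center at the origin. The class $\F_{\tau,L,\B}$ consists of the functions on $\B$ that attain their minimum at a point $x_f^*\in\B$, have an $L$-Lipschitz gradient, and satisfy
\[
f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac{\tau}{2}\|y-x\|^2\qquad(x,y\in\B).
\]
A procedure, which may be adaptive and randomized, makes at most $T$ queries and returns $\widehat x_T\in\B$. Its \emph{error} is $f(\widehat x_T)-f(x_f^*)$. Each query is answered, with fresh randomness, by one of the two oracles of \cite{JNR}.

\begin{description}
\item[Function Evaluation Oracle:] The answer to $x\in\B$ is $f(x)+w$, where the noise $w$ has mean zero and variance $\sigma^2>0$.
\item[Function Comparison Oracle:] The answer to $(x,y)\in\B^2$ is a sign $C_f(x,y)\in\{-1,1\}$ with
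\begin{equation}\label{model}
\P\big(C_f(x,y)=\sign\{f(y)-f(x)\}\big)\ge\tfrac12+\min\big\{\delta_0,\ \mu|f(y)-f(x)|^{\kappa-1}\big\}.
\end{equation}
Here $\kappa\ge1$, $\mu>0$ and $0<\delta_0\le1/2$, and we set $\sign\{0\}=1$. For $\kappa=1$ one takes $\mu\le\delta_0$, and the right side is $\frac12+\mu$.
\end{description}

The proof in \cite{JNR} centers quadratics at the words of a Varshamov--Gilbert code, with a separate grid for $\kappa=1$. It bounds Kullback--Leibler divergences by the chain rule and then invokes a theorem on testing many hypotheses \cite[Thm.~2.5]{Tsy}. Shamir \cite{Sha} pointed out that its domain contracts with $T$. For evaluations he obtained the sharp order $n/\sqrt T$ on a fixed domain, using perturbations of a quadratic that stay small everywhere. We borrow that idea, which also underlies the bounds of Polyak and Tsybakov \cite{PT} and of Akhavan et al.\ \cite{APT,ACPT}. The family nearest to ours is that of Zhang et al.\ \cite{Zha}, who perturb a quadratic by a linear function times a smooth radial cutoff. The proofs in \cite{Sha,APT,ACPT,Zha} use Assouad's reduction to tests on a hypercube, together with Kullback--Leibler or Hellinger estimates, and they concern evaluations only. Kumagai \cite{Kum} transferred the evaluation bound to comparisons generated by Gaussian noise, a case of $\kappa=2$.

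Our probabilistic step also has precedents. Duchi and Wainwright \cite{DW} replaced packings by volume ratios. Chen, Guntuboyina and Zhang \cite{CGZ} gave such bounds for general divergences, including $\chi^2$, and Chen et al.\ \cite{CFH} treated interactive procedures by means of a reference distribution. Theorem~\ref{volume} below is an elementary instance of these ideas, and we prove it from scratch. What we add is the family in Lemma~\ref{wave} and a reference oracle for comparisons, which make this instance sufficient for all the lower bounds of \cite{JNR}.

\section{Main results}

Theorems 1--3 are numbered as in \cite{JNR}. In the lower bounds, the infimum runs over all procedures making at most $T$ queries. As in \cite{JNR}, the supremum runs over both $f\in\F_{\tau,L,\B}$ and the oracles with the given parameters. We write
\[
c:=\frac{\tau(L-\tau)}{250\,(L+\tau)^2}.
\]
This constant vanishes when $L=\tau$. That is unavoidable on a fixed domain, because the class then consists of quadratics, for which evaluations give error $O(1/T)$ \cite{Sha}. If $\B$ is instead a cube that shrinks with $T$, as in \cite{JNR}, then \eqref{cmp} and \eqref{ev} hold for all $L\ge\tau$ with $c=1/2500$ (Section~\ref{shrink}).

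\subsection{Query complexity of the function comparison oracle}

\begin{theorem}\label{cmpThm}
For comparison oracles with parameters $(\kappa,\mu,\delta_0)$ and every $n\ge1$,
\begin{equation}\label{cmp}
\inf_{\widehat x_T}\sup_{f}\ \E\big[f(\widehat x_T)-f(x_f^*)\big]\ \ge\
\begin{cases}
\dfrac{\tau R^2}{64}\exp\Big\{-8\mu^2\dfrac Tn\Big\}&\text{if }\kappa=1,\\[3mm]
\dfrac c4\Big(\dfrac{n}{4\mu^2T}\Big)^{\frac1{2(\kappa-1)}}&\text{if $\kappa>1$ and $T$ is large enough.}
\end{cases}
\end{equation}
\end{theorem}

Letting $R\to\infty$ in the first case shows that a uniform upper bound on $\R^n$ requires some control of the starting point. We assume that a bound on its error is known.

\begin{theorem}\label{upThm}
Let $\B=\R^n$ and $0<\delta<1$, and let $f\in\F_{\tau,L,\B}$ satisfy $f(x_0)-f(x_f^*)\le D$. There is a coordinate-descent algorithm, given $x_0,D,\tau,L,T,\delta$ but none of $\kappa,\mu,\delta_0$, that makes at most $T$ comparisons and with probability at least $1-\delta$ achieves
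\[
f(\widehat x_T)-f(x_f^*)\ \le\
\begin{cases}
2D\exp\{-c_1T/n\}&\text{if }\kappa=1,\\[1mm]
c_2\,n\,(n/T)^{\frac1{2(\kappa-1)}}&\text{if }\kappa>1.
\end{cases}
\]
For fixed $D$ and fixed class and oracle parameters, $1/c_1$ and $c_2$ are at most poly-logarithmic in $n$, $T$ and $1/\delta$.
\end{theorem}

For $\kappa=1$ the exponent in \cite{JNR} is $\sqrt{T/n}$ rather than $T/n$. On the other hand, the algorithm there is not told $D$, and it has a better dependence on $L/\tau$.

\subsection{Query complexity of the function evaluation oracle}

\begin{theorem}\label{evThm}
For evaluation oracles with variance $\sigma^2$, every $n\ge1$ and $T$ large enough,
\begin{equation}\label{ev}
\inf_{\widehat x_T}\sup_{f}\ \E\big[f(\widehat x_T)-f(x_f^*)\big]\ \ge\ c\,\Big(\frac{n\sigma^2}{T}\Big)^{1/2}.
\end{equation}
\end{theorem}

Gaussian noise suffices for this bound. The sharper order $n\sigma/\sqrt T$ of \cite{Sha} follows by adding up $n$ copies of the case $n=1$, as we show after the proof.

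\section{Lower Bounds}\label{lower}

We first show that a parameter cannot be located if every answer resembles one that does not depend on the parameter. Densities are with respect to Lebesgue measure for evaluations and counting measure for comparisons.

\begin{theorem}\label{volume}
Let $\theta$ be uniform on a ball of radius $r$ in $\R^n$, or on any set of larger finite volume. Suppose that each query $q$ is answered by a draw from a density $p_\theta(\cdot\,|\,q)$. Suppose also that there are reference densities $p_*(\cdot\,|\,q)$, not depending on $\theta$ and positive wherever $p_\theta(\cdot\,|\,q)$ is, such that
\begin{equation}\label{moment}
\int\frac{p_\theta(z\,|\,q)^2}{p_*(z\,|\,q)}\,dz\le e^{\gamma}\qquad\text{for all $\theta$ and $q$.}
\end{equation}
Then every procedure making at most $T$ queries has $\E\|\widehat x_T-\theta\|^2\ge\frac{r^2}{32}e^{-2\gamma T/n}$.
\end{theorem}

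\begin{proof}
We may assume that exactly $T$ queries $q_t$ are made, with answers $z_t$. Let $s=\frac r4e^{-\gamma T/n}$ and $A=\{\|\widehat x_T-\theta\|\le s\}$. Let $\P_*$ describe the same experiment with the answers drawn from $p_*$. Under $\P_*$ the output is independent of $\theta$, so comparing volumes gives $\P_*(A)\le(s/r)^n$.

The two experiments differ only in how answers are drawn, so $d\P/d\P_*$ equals $\Lambda=\prod_{t=1}^T p_\theta(z_t|q_t)/p_*(z_t|q_t)$. Integrating out $z_T,\dots,z_1$ in turn with \eqref{moment} gives $\E_*[\Lambda^2]\le e^{\gamma T}$. By Cauchy--Schwarz,
\[
\P(A)^2=\big(\E_*[\Lambda\1_A]\big)^2\le\E_*[\Lambda^2]\,\P_*(A)\le e^{\gamma T}(s/r)^n=4^{-n}.
\]
Hence $\P(A)\le1/2$, and $\E\|\widehat x_T-\theta\|^2\ge s^2/2$.
\end{proof}

Next we hide the parameter in the objective function.

\begin{lemma}\label{wave}
Let $L>\tau$ and $0<\epsilon\le\tau R^2$. Put $\lambda=\frac{L+\tau}2$, $r^2=\frac{(L-\tau)\epsilon}{2\lambda^2}$ and $g(x)=\frac\lambda2\|x\|^2$. For $\|\theta\|\le r$, the function
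\[
f_\theta(x):=g(x)-\epsilon\sin\Big(\frac\lambda\epsilon\langle\theta,x-\theta\rangle\Big)
\]
belongs to $\F_{\tau,L,\B}$, is minimized at $\theta$, and satisfies $|f_\theta-g|\le\epsilon$ everywhere.
\end{lemma}

\begin{proof}
Writing $u$ for the argument of the sine, we have
\[
\nabla f_\theta(x)=\lambda(x-\theta\cos u),\qquad\nabla^2f_\theta(x)=\lambda I+\frac{\lambda^2}{\epsilon}\,\theta\theta^{\top}\sin u .
\]
The eigenvalues of the Hessian are within $\lambda^2r^2/\epsilon=\frac{L-\tau}2$ of $\lambda$, so they lie in $[\tau,L]$. The gradient vanishes at $\theta$, which is in $\B$ because $r^2\le\epsilon/\tau\le R^2$. The last claim is $|\sin u|\le1$.
\end{proof}

By strong convexity the error is at least $\frac\tau2\|\widehat x_T-\theta\|^2$. So if oracles for this family satisfy \eqref{moment} with $\gamma=n/T$, then Theorem~\ref{volume} gives
\begin{equation}\label{key}
\E\big[f_\theta(\widehat x_T)-f_\theta(\theta)\big]\ \ge\ \frac{\tau r^2}{64e^2}\ \ge\ \frac{\tau r^2}{500}\ =\ c\,\epsilon
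\end{equation}
on average over $\theta$, and therefore for some $\theta$. It remains to choose the oracles and $\epsilon$. We will use the fact that, for a coin with probabilities $\frac12\pm\beta$ and a fair reference coin, the left side of \eqref{moment} is
\begin{equation}\label{coin}
2(\tfrac12+\beta)^2+2(\tfrac12-\beta)^2=1+4\beta^2\le e^{4\beta^2}.
\end{equation}

\subsection{Proof of Theorem \ref{cmpThm} for $\kappa>1$}

Let $\beta=\frac12\sqrt{n/T}$ and define $\epsilon$ by $\mu(4\epsilon)^{\kappa-1}=\beta$. Take $T$ so large that $T\ge n$ and $\epsilon\le\tau R^2$. A query $(x,y)$ is answered as follows.
\begin{itemize}
\item If $|g(y)-g(x)|>2\epsilon$, then every $f_\theta$ orders $x$ and $y$ as $g$ does. The oracle and the reference both report this order, and the left side of \eqref{moment} is $1$.
\item Otherwise $|f_\theta(y)-f_\theta(x)|\le4\epsilon$. The oracle is correct with probability $\frac12+\beta$, which satisfies \eqref{model} by the choice of $\epsilon$. The reference tosses a fair coin.
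\end{itemize}
The reference does not depend on $\theta$, and \eqref{coin} gives \eqref{moment} with $\gamma=4\beta^2=n/T$. Since $\epsilon=\frac14\big(\frac n{4\mu^2T}\big)^{\frac1{2(\kappa-1)}}$, the claim is \eqref{key}. \qed

\subsection{Proof of Theorem \ref{cmpThm} for $\kappa=1$}

Here the quadratics $\frac\tau2\|x-\theta\|^2$ with $\|\theta\|\le R$ will do. Let the oracle be correct with probability $\frac12+\mu$, and let the reference toss a fair coin. By \eqref{coin}, Theorem~\ref{volume} applies with $r=R$ and $\gamma=4\mu^2$. Multiply its conclusion by $\tau/2$. \qed

\subsection{Proof of Theorem \ref{evThm}}

Let $\epsilon=\sigma\sqrt{n/T}$, with $T$ so large that $\epsilon\le\tau R^2$. At $x$ the oracle draws from $\mathcal N(f_\theta(x),\sigma^2)$ and the reference draws from $\mathcal N(g(x),\sigma^2)$. Completing the square, the left side of \eqref{moment} is $\exp\{(f_\theta(x)-g(x))^2/\sigma^2\}\le e^{n/T}$. The claim is again \eqref{key}. \qed

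\subsection{Two remarks}\label{shrink}

\paragraph{Shrinking domains and $L=\tau$.} In the setting of \cite{JNR} even the sine is unnecessary. With $\epsilon$ as in either proof above, let $\B=[-h,h]^n$, where $\tau nh^2=\epsilon$. Take $g(x)=\frac\tau2\|x\|^2$ and $f_\theta(x)=g(x)-\tau\langle\theta,x\rangle$, with $\theta$ uniform on $\B$. The three conclusions of Lemma~\ref{wave} hold on $\B$ for every $L\ge\tau$. A ball of radius $r$ has volume at most $\int e^{\frac n2(1-\|x\|^2/r^2)}dx=(2\pi er^2/n)^{n/2}$, which is less than $(2h)^n$ for $r^2=nh^2/5$. The same proofs therefore give \eqref{key} with $\tau r^2/500=\epsilon/2500$.

\paragraph{The sharp dimension dependence for evaluations.} Take the one-dimensional family of Lemma~\ref{wave} with $\epsilon=\sigma/\sqrt T$, and let $F(x)=\sum_{i=1}^nf_{\theta_i}(x_i)$ with independent uniform $\theta_i\in[-r,r]$. Then $F\in\F_{\tau,L,\B}$ once $n\epsilon\le\tau R^2$. Given the $\theta_j$ with $j\ne i$, an evaluation of $F$ is an evaluation of $f_{\theta_i}$ plus a known number. By \eqref{key} in dimension one, each summand contributes at least $c\epsilon$ to the expected error. The total is at least $c\,n\sigma/\sqrt T$.

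\section{Upper bounds}

This section proves Theorem~\ref{upThm} and is independent of the previous one. From \cite{JNR} we keep the coordinate line searches and the device of sampling two comparisons side by side until one is decided, which builds on \cite{Kaa}. Like Matsui, Kumagai and Kanamori \cite{MKK}, we search all coordinates before moving. We tie both the range and the accuracy of each search to the current error bound, so that every search takes the same number of steps. Put
\[
\rho=\tau/L,\qquad D_k=(1-\rho^2/2)^kD,\qquad\eta_k=\rho\sqrt{D_k/(n\tau)} .
\]

\subsection{Coordinate descent}

In round $k=0,1,\dots$, let $\alpha_i^*$ minimize $\phi_i(t)=f(x_k+t\mathbf e_i)$. The algorithm finds $\alpha\in\R^n$ with $|\alpha_i-\alpha_i^*|\le\eta_k$ for all $i$, and sets $x_{k+1}=x_k+\rho\alpha$. When its queries run out it returns the current iterate.

We claim that $\Delta_k:=f(x_k)-f(x_f^*)\le D_k$. This holds for $k=0$. Since $\phi_i'(\alpha_i^*)=0$, we have $\partial_if(x_k)=-h_i\alpha_i^*$ for some $h_i\in[\tau,L]$. Using smoothness, then $L\rho\le h_i$, and finally the strong convexity bound $\|\nabla f(x_k)\|^2\ge2\tau\Delta_k$, we get
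\begin{align*}
\Delta_{k+1}-\Delta_k&\le\sum_i\Big(-\rho h_i\alpha_i^*\alpha_i+\frac{L\rho^2}2\alpha_i^2\Big)\le\frac\rho2\sum_ih_i\big((\alpha_i-\alpha_i^*)^2-(\alpha_i^*)^2\big)\\
&\le\frac{n\tau\eta_k^2}2-\frac\rho{2L}\|\nabla f(x_k)\|^2\le\frac{\rho^2}2D_k-\rho^2\Delta_k .
\end{align*}
Thus $\Delta_k\le D_k$ implies $\Delta_{k+1}\le(1-\rho^2)D_k+\frac{\rho^2}{2}D_k=D_{k+1}$.

\subsection{Line search}

Strong convexity and $\Delta_k\le D_k$ place $\alpha_i^*$ in the interval $|t|\le\sqrt{2D_k/\tau}$. While the interval is longer than $2\eta_k$, cut it into quarters at $u<v<w$, and learn the order of the values of $\phi_i$ on \emph{either} pair $(u,v)$ or $(v,w)$. A decrease shows that $\alpha_i^*>u$, and otherwise $\alpha_i^*<w$. In both cases an end quarter can be dropped. After at most $J=\lceil\log_{4/3}(\sqrt{2n}/\rho)\rceil$ steps, the midpoint serves as $\alpha_i$.

At every step the spacing of $u,v,w$ exceeds $\eta_k/2$, so $\phi_i(u)-2\phi_i(v)+\phi_i(w)\ge\tau\eta_k^2/4$. On one of the two pairs, therefore, the values differ by at least $\tau\eta_k^2/8$. On that pair the oracle is correct with probability at least $\frac12+\beta_k$, where
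\[
\beta_k=\min\Big\{\delta_0,\ \mu\Big(\frac{\rho^2D_k}{8n}\Big)^{\kappa-1}\Big\}.
\]

\subsection{Making the line search robust to errors}

Let $\ell=\log(4T^2/\delta)$. In each step, query the two pairs alternately. Stop as soon as the sum $S_m$ of the first $m$ answers for one pair satisfies $|S_m|\ge\sqrt{2m\ell}$, and accept the sign of $S_m$ as the order of that pair.

Imagine that $T$ answers for each pair are drawn when the step begins. Given the past, Hoeffding's inequality bounds the probability of $|S_m-\E S_m|\ge\sqrt{2m\ell}$ by $2e^{-\ell}$. There are at most $T$ steps, two pairs per step and $T$ values of $m$, so with probability at least $1-\delta$ no such deviation occurs. We work on this event.

An accepted sum then has the sign of its mean, which is the true order by \eqref{model}. Moreover, one pair has $|\E S_m|\ge2m\beta_k$, so it triggers the stopping rule once $m\ge2\ell/\beta_k^2$. Hence a step costs at most $2\lceil2\ell/\beta_k^2\rceil\le5\ell/\beta_k^2$ queries. If the queries run out in round $K$, the error is at most $D_K\le De^{-\rho^2K/2}$, and since $\beta_k$ is nonincreasing,
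\begin{equation}\label{count}
T\le5(K+1)\,nJ\ell/\beta_K^2 .
\end{equation}

For $\kappa=1$ we have $\beta_K=\mu$, and \eqref{count} gives $D_K\le2D\exp\{-\rho^2\mu^2T/(10nJ\ell)\}$.

For $\kappa>1$, put $p=\frac1{2(\kappa-1)}$, $N=2p\rho^{-2}\log T$ and $M=5(N+1)J\ell$. If $K\ge N$, then $D_K\le DT^{-p}$. If $K<N$, then \eqref{count} gives $\beta_K^2\le Mn/T$. According to which term attains the minimum in $\beta_K$, this yields
\[
D_K\le D\le D\Big(\frac{Mn}{\delta_0^2T}\Big)^{p}\qquad\text{or}\qquad D_K\le\frac{8n}{\rho^2}\Big(\frac{Mn}{\mu^2T}\Big)^{p}.
\]
Each of the three bounds is at most $c_2\,n(n/T)^p$ with $c_2$ as described in Theorem~\ref{upThm}. \qed

\section{Conclusion}

The lower bounds of \cite{JNR} follow from two facts. A sine wave of height $\epsilon$ can move the minimizer of a quadratic anywhere in a ball of radius of order $\sqrt\epsilon$. Locating a point in that ball takes on the order of $n/\gamma$ answers when each answer satisfies \eqref{moment}. Neither fact restricts where a procedure may query, so the bounds hold in the unconstrained setting of Theorem~\ref{upThm}. For $\kappa=1$ the upper and lower exponents agree in their dependence on $T$ and $n$, up to logarithmic factors. For $\kappa>1$, Theorems~\ref{cmpThm} and~\ref{upThm} still differ by a factor of $n$, as they do in \cite{JNR}, and we have not tried to close that gap.

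\begin{thebibliography}{99}

\bibitem{JNR}
K.G. Jamieson, R.D. Nowak, and B.~Recht.
\newblock Query complexity of derivative-free optimization.
\newblock In {\em Advances in Neural Information Processing Systems}, 2012. arXiv:1209.2434.

\bibitem{Tsy}
A.B. Tsybakov.
\newblock {\em Introduction to Nonparametric Estimation}.
\newblock Springer, 2009.

\bibitem{Sha}
O.~Shamir.
\newblock On the complexity of bandit and derivative-free stochastic convex optimization.
\newblock In {\em Conference on Learning Theory}, 2013. arXiv:1209.2388.

\bibitem{PT}
B.T. Polyak and A.B. Tsybakov.
\newblock Optimal order of accuracy of search algorithms in stochastic optimization.
\newblock {\em Problems of Information Transmission}, 26(2):126--133, 1990.

\bibitem{APT}
A.~Akhavan, M.~Pontil, and A.B. Tsybakov.
\newblock Exploiting higher order smoothness in derivative-free optimization and continuous bandits.
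\newblock In {\em Advances in Neural Information Processing Systems}, 2020. arXiv:2006.07862.

\bibitem{ACPT}
A.~Akhavan, E.~Chzhen, M.~Pontil, and A.B. Tsybakov.
\newblock Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm.
\newblock {\em Journal of Machine Learning Research}, 25(370):1--50, 2024.

\bibitem{Zha}
H.~Zhang, W.~Wu, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin.
\newblock Sharp minimax rates for highly smooth strongly convex zeroth-order optimization.
\newblock arXiv:2610.00276, 2026.

\bibitem{Kum}
W.~Kumagai.
\newblock Regret analysis for continuous dueling bandit.
\newblock arXiv:1711.07693, 2017.

\bibitem{DW}
J.C. Duchi and M.J. Wainwright.
\newblock Distance-based and continuum Fano inequalities with applications to statistical estimation.
\newblock arXiv:1311.2669, 2013.

\bibitem{CGZ}
X.~Chen, A.~Guntuboyina, and Y.~Zhang.
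\newblock On Bayes risk lower bounds.
\newblock {\em Journal of Machine Learning Research}, 17, 2016. arXiv:1410.0503.

\bibitem{CFH}
F.~Chen, D.J. Foster, Y.~Han, J.~Qian, A.~Rakhlin, and Y.~Xu.
\newblock Assouad, Fano, and Le Cam with interaction: a unifying lower bound framework and characterization for bandit learnability.
\newblock arXiv:2410.05117, 2024.

\bibitem{Kaa}
M.~K{\"a}{\"a}ri{\"a}inen.
\newblock Active learning in the non-realizable case.
\newblock In {\em Algorithmic Learning Theory}, pages 63--77, 2006.

\bibitem{MKK}
K.~Matsui, W.~Kumagai, and T.~Kanamori.
\newblock Parallel distributed block coordinate descent methods based on pairwise comparison oracle.
\newblock arXiv:1409.3912, 2014.

\end{thebibliography}

\end{document}
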